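# When does the exactness of Kronecker-power relaxations depend on the defining pencil?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo's Positivstellensatz represents polynomials positive on a compact spectrahedron through Kronecker powers of a defining linear pencil, and leads to a hierarchy of semidefinite relaxations. A spectrahedron has many inequivalent pencils. We ask for which spectrahedra the exactness of the hierarchy, for objectives with finitely many minimizers, is the same for all of them. We prove that this holds for every planar spectrahedron, and that it holds for a polytope if and only if the polytope is simple. It fails for every spectrahedron of dimension at least three whose algebraic boundary is irreducible. We also show that it is undecidable whether some pencil makes the hierarchy exact, even for a quadratic objective with a unique minimizer on a polytope.

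## 1. Introduction

Handelman's Positivstellensatz [9] writes a polynomial positive on a polytope as a nonnegative combination of products of the defining linear inequalities. By Farkas' lemma, the cone of these combinations depends only on the polytope. The exactness of the associated linear programming relaxations is therefore a property of the objective and the feasible set.

Guo [8] extended Handelman's theorem to a compact spectrahedron with nonempty interior,
$$K=\{x\in\mathbb R^n\mid G(x)\succeq0\},\qquad G(x)=A_0+x_1A_1+\dots+x_nA_n,$$
where the $A_i$ are real symmetric $q\times q$ matrices. Put
$$\mathcal H_m(G)=\Big\{\sum_{k=0}^m\langle\Lambda_k,G(x)^{\otimes k}\rangle\ \Big|\ \Lambda_k\succeq0\Big\},\qquad \mathcal H(G)=\bigcup_m\mathcal H_m(G).$$
Then $\mathcal H(G)$ contains every polynomial positive on $K$. Hence the bounds $\sup\{r\mid f-r\in\mathcal H_m(G)\}$ converge to $f^\star=\min_Kf$, whichever pencil is used. Kronecker constraints of order two appear earlier in Anstreicher [1].

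Whether $f^\star$ is reached at a finite order is a question about certificates with zeros. Guo gave a necessary condition in terms of the faces of $K$. General membership criteria are due to Schweighofer [17] and to Burgdorf, Scheiderer and Schweighofer [4]. Huang and Nie [12] proved finite convergence of the sum-of-squares hierarchy of Scherer and Hol [16] under optimality conditions. These results, like the recent degree bounds in [10], concern one fixed description of the feasible set.

The role of the description has been studied for containment problems. The criterion of Helton, Klep and McCullough [11] depends on the pencil; see also [15]. Fritz, Netzer and Thom [7] showed that a polytope has a pencil for which that criterion is always tight only if it is a simplex. Aubrun, Müller-Hermes and Plávala [3] showed that a related tensor-power hierarchy terminates universally only for products of simplices. To our knowledge, the following question has not been considered: *for which $K$ is the exactness of Guo's hierarchy independent of the pencil?*

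**Definition 1.1.** The spectrahedron $K$ is *intrinsic* if, for any two pencils $G,G'$ defining $K$ and every polynomial $f$ with finitely many minimizers on $K$,
$$f-f^\star\in\mathcal H(G)\iff f-f^\star\in\mathcal H(G').$$

*Contributions.* We answer the question completely for three classes of spectrahedra, and we show that a good pencil cannot be chosen algorithmically.

(i) Every planar spectrahedron is intrinsic (Theorem 3.8). No smoothness, nondegeneracy or optimality condition is assumed.

(ii) A polytope is intrinsic if and only if it is simple (Corollary 4.5). More generally, an intrinsic spectrahedron has a simplicial normal cone at each extreme point (Theorem 4.4).

(iii) A spectrahedron with irreducible algebraic boundary is intrinsic if and only if $n\le2$ (Corollary 4.10). In particular, the three-dimensional ball is not intrinsic.

(iv) No algorithm decides whether a quadratic problem on a polytope has an exact relaxation for some pencil (Theorem 4.12).

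Section 2 fixes notation and states the results we quote. Section 3 proves independence of the pencil, Section 4 treats dependence, and Section 5 lists what remains open.

## 2. Notation and preliminaries

Throughout, $K$ is a compact spectrahedron with nonempty interior. A *description* of $K$ is a pencil that defines $K$ and is positive definite on $\operatorname{int}K$. Any defining pencil becomes a description once the common null space of its coefficients is removed. This does not change the cones $\mathcal H_m$, and we do it tacitly. By convexity, a pencil that is positive definite on $\operatorname{int}K$ describes $K$ if and only if it is singular on all of $\partial K$.

A *compression* of a matrix $X$ is a matrix $V^\intercal XV$ with $V$ real and constant. We write PSD for positive semidefinite.

Evaluation at an interior point bounds the matrices $\Lambda_k$, so $\mathcal H_m(G)$ is closed. Thus the hierarchy is exact at some order if and only if $f-f^\star\in\mathcal H(G)$. We use the following facts from [8, Sections 3.1 and 4.2].

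- The cone $\mathcal H(G)$ is closed under sums and products, and contains every polynomial positive on $K$.
- Every affine function nonnegative on $K$ equals $\langle U,G\rangle$ for some $U\succeq0$.
- An element of $\mathcal H(G)$ that vanishes at a relative interior point of a face vanishes on that face. So if it has finitely many zeros in $K$, they are extreme points.

For $u\in\partial K$, let $N$ be the null space of $G(u)$ and $R=N^\perp$. With respect to $R\oplus N$, write
$$G=\begin{bmatrix}A&B\\B^\intercal&C\end{bmatrix},\qquad S=C-B^\intercal A^{-1}B,\qquad g_u=\operatorname{tr}C.\tag{2.1}$$
Here $A(u)\succ0$, and we regard $B$ and $C$ as linear in $\xi=x-u$. The tangent cone of $K$ at $u$ is $T_u=\{\xi\mid C(\xi)\succeq0\}$. Its dual $T_u^*$, the *normal cone*, consists of the affine functions that are nonnegative on $K$ and vanish at $u$. A cone is *simplicial* if it is generated by linearly independent vectors.

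If $B(\xi)=0$ and $C(\xi)=0$, then $u\pm\varepsilon\xi\in K$ for small $\varepsilon$. Consequently, when $u$ is extreme, the entries of $B$ and $C$ generate the maximal ideal of $u$, and $g_u>0$ on $K\setminus\{u\}$.

The next statement is Schweighofer's criterion, specialized to the Archimedean semiring $\mathcal H(G)$.

**Theorem 2.1** ([17, Theorem 2]; see also [4, Theorem 6.4]). *Let $f\ge0$ on $K$. Suppose that $f=\sum_ja_jh_j$, where $h_j\in\mathcal H(G)$ and each polynomial $a_j$ is positive at all zeros of $f$ in $K$. Then $f\in\mathcal H(G)$.*

A matrix on $\mathbb C^a\otimes\mathbb C^b$ is *$k$-extendible* if it is the partial trace of a PSD matrix on $\mathbb C^a\otimes(\mathbb C^b)^{\otimes k}$ that is invariant under permutations of the last $k$ factors. These matrices form closed cones that decrease with $k$.

**Theorem 2.2** ([6]). *A matrix that is $k$-extendible for all $k$ is a sum of Kronecker products of Hermitian PSD matrices.*

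**Theorem 2.3** (Rellich; [14, Chapter II, §6]). *A real symmetric matrix that depends analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.*

A *quantum correlation* is an array $\pi(a,b\mid i,j)=\operatorname{tr}\big(\rho(E_{ia}\otimes F_{jb})\big)$. Here $\rho,E_{ia},F_{jb}$ are Hermitian PSD matrices of any finite size, with $\operatorname{tr}\rho=1$, $\sum_aE_{ia}=I$ and $\sum_bF_{jb}=I$.

**Theorem 2.4** (MIP\*=RE, [13]). *From a Turing machine one can compute a finite array of nonnegative rational weights $w_{ijab}$ with the following property. The supremum of $\sum w_{ijab}\,\pi(a,b\mid i,j)$ over quantum correlations is $1$ if the machine halts, and at most $1/2$ otherwise.*

## 3. Certificates that do not depend on the pencil

We first reduce membership in $\mathcal H(G)$ to a condition on formal power series at each zero. We then verify this condition for simple polytopes and for planar sets.

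### 3.1. Using local cones

Fix a description $G$ and a point $u\in K$. Let $\mathcal O$ be the ring of formal power series at $u$, with maximal ideal $\mathfrak m$. Call $a\in\mathcal O$ a *positive unit* if $a(u)>0$.

Let $\mathcal L=\mathcal L_u(G)$ be the set of symmetric matrices over $\mathcal O$, of all sizes including scalars, that are $\mathfrak m$-adic limits of finite sums
$$\sum_ja_j\,V_j^\intercal G^{\otimes k_j}V_j,$$
with $k_j\ge0$, constant matrices $V_j$ and positive units $a_j$.

**Lemma 3.1.** *The set $\mathcal L$ is closed under sums, direct sums, Kronecker products, compressions and adjugates. It is also closed under Schur complements with respect to principal blocks that are positive definite at $u$. It contains every symmetric $X$ with $X(u)\succ0$.*

*Proof.* The first four properties follow from the definition. The matrix of $k\times k$ minors of $X$ is a compression of $X^{\otimes k}$. The adjugate is a compression of such a matrix of minors. So is a Schur complement, once it is multiplied by the determinant of the pivot block, which is a positive unit.

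For the last claim, choose a basis $\{v_jv_j^\intercal\}$ of the symmetric matrices and $\delta>0$ with $X_0=X(u)-\delta\sum v_jv_j^\intercal\succeq0$. Then $X=X_0+\sum(\delta+b_j)v_jv_j^\intercal$ with $b_j\in\mathfrak m$. ∎

**Proposition 3.2.** *Let $f\ge0$ on $K$ have a finite zero set $\mathcal Z\subset K$ consisting of extreme points. Suppose that, at each $u\in\mathcal Z$, $f$ is a finite sum of scalars in $\mathcal L_u(G)$ which generate an ideal containing a power of $\mathfrak m$. Then $f\in\mathcal H(G)$.*

*Proof.* We may assume $\mathcal Z\neq\emptyset$. As in [4, Section 3], for $g\in\mathcal H(G)$ let $I(g)$ be the set of polynomials $a$ such that $Mg\pm a\in\mathcal H(G)$ for some $M>0$. The identity
$$(Mg+a)(M'g'\pm a')+(Mg-a)(M'g'\mp a')=2(MM'gg'\pm aa')$$
gives $I(g)I(g')\subset I(gg')$. Since $I(1)=\mathbb R[x]$, each $I(g)$ is an ideal.

Let $u\in\mathcal Z$ and use a basis adapted to (2.1). For $e_a,e_b\in N$ and any $e_i,e_j$, evaluate $G\otimes G$ on $e_i\otimes e_b\pm e_a\otimes e_j$. This gives
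$$G_{ii}G_{bb}+G_{aa}G_{jj}\pm2G_{ia}G_{jb}\in\mathcal H(G).$$
Since $G_{aa},G_{bb}\in I(g_u)$, we get $G_{ia}G_{jb}\in I(g_u)$. So $I(g_u)$ contains the square of the maximal ideal of $u$. If $\mathfrak a$ is the ideal of $\mathcal Z$ and $\gamma=\prod_{u\in\mathcal Z}g_u$, it follows that $\mathfrak a^{2k}\subset I(\gamma^k)$ for all $k$.

Let $f=\sum l_i$ be the given decomposition at $u$. For $k$ large, uniformly in $u\in\mathcal Z$, we have $\gamma^k=\sum b_il_i$ with $b_i\in\mathfrak m$. Hence $f-\gamma^k=\sum(1-b_i)l_i\in\mathcal L_u(G)$. Therefore
$$f-\gamma^k\equiv\sum_ja_{uj}h_{uj}\pmod{\mathfrak m^{2k+1}},$$
with $h_{uj}\in\mathcal H(G)$ and positive units $a_{uj}$.

Multiply $h_{uj}$, and divide $a_{uj}$, by $\prod_{u'\ne u}g_{u'}^{2k+1}$. By the Chinese remainder theorem, we may then take $a_{uj}$ to be a polynomial positive on $\mathcal Z$. Summing over $u$ gives
$$f=\gamma^k+r+\sum_{u,j}a_{uj}h_{uj},\qquad r\in\mathfrak a^{2k+1}.$$
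Write $r=\sum_{i=1}^sc_ir_i$ with $s\ge1$, $c_i\in\mathfrak a$ and $r_i\in\mathfrak a^{2k}$. Choose $M$ such that all $M\gamma^k\pm r_i$ lie in $\mathcal H(G)$. Then
$$\gamma^k+r=\frac12\sum_{i=1}^s\sum_\pm\Big(\frac1{sM}\pm c_i\Big)(M\gamma^k\pm r_i),$$
and Theorem 2.1 applies. ∎

### 3.2. The polyhedral case

**Theorem 3.3.** *Every simple polytope is intrinsic.*

*Proof.* Let $G,G'$ be descriptions, and let $f\in\mathcal H(G')$ have finitely many zeros in $K$. Each zero $u$ is a vertex. Let $t_1,\dots,t_n$ be the facet functions at $u$, scaled so that the points $u_i$ with coordinates $t=e_i$ lie in $K$. Put $u_0=u$ and $t_0=1-\sum t_i$.

Then $G'=\sum_{i=0}^nt_iG'(u_i)$ with $G'(u_i)\succeq0$. Hence $f$ is a sum of monomials in $t_0,\dots,t_n$ with positive coefficients. They belong to $\mathcal L_u(G)$, because $t_0$ is a positive unit. Since $f$ does not vanish identically on any edge, for each $i\ge1$ some monomial $t_0^at_i^b$ occurs. Proposition 3.2 now gives $f\in\mathcal H(G)$. ∎

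### 3.3. The planar case

The main difficulty is that $\mathcal L$ is closed only under congruences by *constant* matrices, whereas the eigenvectors of a pencil move along the boundary. We imitate nonconstant congruences by means of the matrices
$$E(z,d)=\begin{bmatrix}1&z^\intercal\\z&zz^\intercal+dI\end{bmatrix},\qquad z\in\mathcal O^k,\ d\in\mathcal O,$$
whose rows we index by $0,\dots,k$. Formally, $E(z,d)$ is the moment matrix of an unbiased estimator of $z$.

Call $d$ a *variance* if $E(z,d)\in\mathcal L$ for all $k$ and all $z\in\mathcal O^k$. Let $\mathcal V$ be the set of variances. It is $\mathfrak m$-adically closed, is contained in $\mathcal L$, and contains the positive units.

For a scalar $d\in\mathcal L$, call $z$ *$d$-admissible* if $E(z,0)+d\,(0\oplus Y)\in\mathcal L$ for some symmetric matrix $Y$ over $\mathcal O$.

**Lemma 3.4.** *Let $d,l\in\mathcal L$ be scalars.*

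1. *If $\mathfrak m$ is generated by $d$-admissible elements, then $d\in\mathcal V$.*
2. *If $h\in\mathfrak m$ and $h,\,d-h\in\mathcal L$, then $h$ is $d$-admissible.*
3. *If $d\in\mathcal V$, then $ad+z^2l\in\mathcal V$ for every positive unit $a$ and every $z\in\mathcal O$.*

*Proof.* Let $z$ be $d$-admissible, with associated matrix $X\in\mathcal L$. Compressing $X\otimes X$ to the vectors $e_0\otimes e_0$ and $\frac12(e_i\otimes e_0+e_0\otimes e_i)$ replaces $Y$ by $Y/2$. Given a positive unit $a$, repeat this until $aI-Y$ is positive definite at $u$. Adding $d\,(0\oplus(aI-Y))\in\mathcal L$ yields
$$E(z,ad)\in\mathcal L.\tag{3.1}$$

(1) Form a Kronecker product of copies of the matrices associated with the generators. Its first column $w$ lists monomials in the generators, starting with $1$, and the product is congruent to $ww^\intercal$ modulo $d$. By compression, every vector of polynomials in the generators is $d$-admissible. Such vectors are dense, so (3.1) gives $d\in\mathcal V$.

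(2) We have $E(h,d)=h\begin{bmatrix}1&1\\1&1\end{bmatrix}+\operatorname{diag}\big(1-h,\ h^2+(d-h)\big)\in\mathcal L$.

(3) By (3.1), $\mathcal V$ is stable under multiplication by positive units. It is clearly stable under adding scalars from $\mathcal L$. Moreover $z^2+\varepsilon d\in\mathcal L$ for $\varepsilon>0$, since it is a diagonal entry of $E(z,\varepsilon d)$. For small $\varepsilon$, we conclude from
$$ad+z^2l=(a-\varepsilon l)d+(z^2+\varepsilon d)l.\qquad∎$$

**Lemma 3.5.** *Let $P$ be a $q\times q$ matrix over $\mathcal O$ with $P^\intercal P=I$, and let $D=\operatorname{diag}(d_1,\dots,d_q)$ with all $d_j\in\mathcal V$. Then $PDP^\intercal\in\mathcal L$.*

*Proof.* After scaling, $d_j(u)<1$ for all $j$. Let $p_j$ be the columns of $P$, and put $\sigma_j=d_j/(q(1-d_j))\in\mathcal V$. Consider
$$I_q\otimes E(p_1,\sigma_1)\otimes\dots\otimes E(p_q,\sigma_q)\in\mathcal L.$$
Compress it to the following $2q$ vectors. The first $q$ are $e_a\otimes e_0\otimes\dots\otimes e_0$. The others are, for each $j$, the sum $\sum_ae_a\otimes e_0\otimes\dots\otimes e_a\otimes\dots\otimes e_0$, where the second $e_a$ is in the slot of $E(p_j,\sigma_j)$. The result is
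$$\begin{bmatrix}I&P\\P^\intercal&P^\intercal P+q\operatorname{diag}(\sigma_j)\end{bmatrix}=\begin{bmatrix}I&P\\P^\intercal&(I-D)^{-1}\end{bmatrix}.$$
The Schur complement of the lower block is $I-P(I-D)P^\intercal=PDP^\intercal$. ∎

Now let $n=2$ and $u\in\partial K$. Choose affine coordinates with $0\in\operatorname{int}K$ and $u=(1,0)$. Use the local coordinates $t=1/x_1-1$ and $y=x_2/x_1$. Normalize a description by $G(0)=I$ and divide it by the positive unit $x_1$. This does not change $\mathcal L$, and it brings $G$ to the form
$$G=tI-M_0-yM_1,\qquad M_0\preceq0.$$

Split off common eigenvectors of $M_0$ and $M_1$ for as long as possible. Then $G$ is an orthogonal sum of scalar blocks and one further block, possibly absent, that has no common eigenvector. By Theorem 2.3, the eigenvalues of $G$ are analytic germs $t-\mu_j(y)$. Those with $\mu_j(0)=0$ are the *branches* of $G$. A branch is *straight* if it comes from a scalar block, in which case $\mu_j$ is linear. Otherwise it is *curved*.

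**Proposition 3.6.** *If $d=t-\mu(y)$ is a curved branch of $G$, then $\mu''(0)>0$ and $d\in\mathcal V$.*

*Proof.* Replace $G$ by its block without common eigenvectors, which lies in $\mathcal L$, and decompose it as in (2.1). Let $p(y)$ be the analytic unit eigenvector of $d$. Differentiating $(M_0+yM_1)p=\mu p$ at $0$ gives
$$M_1p(0)=\mu'(0)p(0)-M_0p'(0).$$
Since $p(0)\in N$ is not a common eigenvector, the vector $b=M_0p'(0)\in R$ is nonzero. From $\mu'=p^\intercal M_1p$ and $p^\intercal p'=0$ we get
$$\mu''(0)=-2p'(0)^\intercal M_0p'(0)>0.$$

Let $v(y)$ be the component of $p(y)$ in $N$. On the curve $d=0$ we have $Gp=0$, and hence $Sv=0$. Also $\partial_t(v^\intercal Sv)(u)=1$. Thus $v^\intercal Sv$ is $d$ times a positive unit. Moreover $Bv=y\,(b+O(y))$, so some entry of $z=A^{-1}Bv$ is $y$ times a unit.

Let $\sigma\in\mathcal V$, and let $(r_i)$ and $(n_a)$ be orthonormal bases of $R$ and $N$. Compressing $G\otimes E(v,\sigma)$ to the vectors $r_i\otimes e_0$ and $\sum_an_a\otimes e_a$ gives
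$$X=\begin{bmatrix}A&Bv\\v^\intercal B^\intercal&v^\intercal Cv+\sigma\operatorname{tr}C\end{bmatrix}\in\mathcal L.$$
By Lemma 3.1, $\mathcal L$ contains both
$$\widehat\sigma=v^\intercal Sv+\sigma\operatorname{tr}C\qquad\text{and}\qquad\frac{\operatorname{adj}X}{\det A}=\begin{bmatrix}zz^\intercal+\widehat\sigma A^{-1}&-z\\-z^\intercal&1\end{bmatrix}.$$
So the entries of $z$ are $\widehat\sigma$-admissible. By Lemma 3.4(2), so is $\widehat\sigma\in\mathfrak m$. Since $\partial_t\widehat\sigma(u)>0$, these elements generate $\mathfrak m$. Lemma 3.4(1) gives $\widehat\sigma\in\mathcal V$.

Iterate the map $\sigma\mapsto\widehat\sigma$ from $\sigma=1$. Because $\operatorname{tr}C\in\mathfrak m$, the iterates converge to $v^\intercal Sv/(1-\operatorname{tr}C)$. This limit is a variance, and therefore so is $d$. ∎

Near $u$, the set $K$ is given by $t\ge\max_j\mu_j(y)$. By analyticity, $G$ has branches $h_\pm=t-\varphi_\pm(y)$, possibly equal, such that this maximum is $\varphi_+$ for small $y\ge0$ and $\varphi_-$ for small $y\le0$. Both $h_+$ and $h_-$ belong to $\mathcal L$.

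**Proposition 3.7.** *For every description $G'$ of $K$, normalized in the same way, $G'-h_+h_-I\in\mathcal L_u(G)$.*

*Proof.* Throughout, $\mathcal L$ and $\mathcal V$ refer to $G$. Eigenvalues of $G'$ that are not branches remain positive units after subtracting $h_+h_-$. By Lemma 3.5, it suffices to prove the following for each branch $d=t-\psi(y)$ of $G'$: the element $\tilde d=d-h_+h_-$ lies in $\mathcal L$, and it lies in $\mathcal V$ if $d$ is curved.

Since $d\geq0$ on $K$, we have $\psi\le\varphi_+$ for small $y\ge0$ and $\psi\le\varphi_-$ for small $y\le0$.

If $\psi=\varphi_+$, then $\tilde d=(1-h_-)h_+\in\mathcal L$. If in addition $d$ is curved, then $\varphi_+''(0)>0$, so $h_+$ is curved and $\tilde d\in\mathcal V$. The case $\psi=\varphi_-$ is symmetric.

Assume now that $\psi\ne\varphi_\pm$. We first observe that
$$\psi'(0)=\varphi_+'(0)\ \Longrightarrow\ h_+\in\mathcal V,\tag{3.2}$$
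and likewise for $h_-$. Indeed, either $\psi$ is linear or $\psi''(0)>0$. If $\varphi_+$ were linear and tangent to $\psi$, the inequality $\psi\le\varphi_+$ for $y\geq0$ would force $\psi=\varphi_+$. So $h_+$ is curved, and Proposition 3.6 applies.

*Case 1: $\psi\le\varphi_+$ on both sides of $0$, or the same holds for $\varphi_-$.* Assume the former. Then $\varphi_+-\psi=z^2$ for an analytic germ $z$ with $z(0)=0$, so (3.2) applies. By Lemma 3.4(3),
$$\tilde d=(1-h_-)h_++z^2\in\mathcal V.$$

*Case 2: otherwise.* Then $\varphi_-<\psi\le\varphi_+$ for small $y>0$, and $\varphi_+<\psi\le\varphi_-$ for small $y<0$. Hence $\psi=\lambda_+\varphi_++\lambda_-\varphi_-$, where $\lambda_\pm(y)\geq 0$ and $\lambda_++\lambda_-=1$. The germs $\lambda_\pm$ are meromorphic and bounded, so they are analytic. Being nonnegative, they are squares. By symmetry assume $\lambda_+(0)>0$, and write
$$\tilde d=(\lambda_+-h_-)h_++\lambda_-h_-.$$
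If $\psi'(0)=\varphi_+'(0)$, then $\tilde d\in\mathcal V$ by (3.2) and Lemma 3.4(3). If not, then $\lambda_-(0)>0$ and $\varphi_+'(0)\ne\varphi_-'(0)$. The two summands then lie in $\mathcal L$ and generate $\mathfrak m$, so $\tilde d\in\mathcal V$ by Lemma 3.4(1) and (2). ∎

**Theorem 3.8.** *Every planar spectrahedron is intrinsic.*

*Proof.* Let $f\in\mathcal H(G')$ have finitely many zeros in $K$, and let $u$ be one of them. Put $w=h_+h_-$. Expanding $\big((G'-wI)+wI\big)^{\otimes k}$ and using Proposition 3.7 gives
$$G'^{\otimes k}-w^kI\in\mathcal L_u(G).$$
Since $f\neq0$, it follows that $f=aw^k+l$ for some $k$, some positive unit $a$ and some $l\in\mathcal L_u(G)$.

Each of the curves $h_\pm=0$ contains an arc of $\partial K$ ending at $u$. So neither of the prime elements $h_\pm$ divides $f$. Hence $aw^k$ and $l$ are coprime in $\mathcal O=\mathbb R[[t,y]]$, and the ideal they generate contains a power of $\mathfrak m$. Proposition 3.2 gives $f\in\mathcal H(G)$. ∎

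## 4. Optimization problems whose exactness depends on the pencil

The obstructions in this section are all visible in the Taylor polynomial of degree two at a minimizer.

**Lemma 4.1.** *Normalize (2.1) so that $A(u)=I$. Let $f\in\mathcal H(G)$ vanish at $u$, and let $f_1,f_2$ be the linear and quadratic parts of $f(u+\xi)$.*

1. *There is $Z\succeq0$ such that $f_1=\langle Z,C\rangle$, and $f_2(\xi)+\langle Z,B(\xi)^\intercal B(\xi)\rangle\ge0$ whenever $C(\xi)=0$.*
2. *If $f_1=0$, then $f_2=\langle\Lambda,C\otimes C\rangle$ for some $\Lambda\succeq0$.*

*Proof.* The polynomial $f$ is a sum of terms $v^\intercal G^{\otimes k}v$. Each vanishes at $u$ and has a linear part that is nonnegative on $T_u$. It therefore suffices to treat one term.

Write $G=P^\intercal(A\oplus S)P$ with $P=\begin{bmatrix}I&A^{-1}B\\0&I\end{bmatrix}$, and put $w=P^{\otimes k}v$. For $J\subset\{1,\dots,k\}$, let $v_J$ and $w_J$ be the components whose factors lie in $N$ at the positions in $J$ and in $R$ elsewhere. Then
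$$f=\sum_Jw_J^\intercal\big(S^{\otimes J}\otimes A^{\otimes J^c}\big)w_J.$$
Since $f(u)=0$, we have $v_\emptyset=0$. So the term $J=\emptyset$ is $O(|\xi|^2)$, and it is nonnegative near $u$.

Let $Z$ be the sum over $|J|=1$ of the partial traces of $v_Jv_J^\intercal$ over the factors $R$. Then $f_1=\langle Z,C\rangle$. If $C(\xi)=0$, then $S(\tau\xi)=-\tau^2B(\xi)^\intercal B(\xi)+O(\tau^3)$. This proves (1).

If $f_1=0$, then $Z=0$, because $C$ is positive definite somewhere. Thus $v_J=0$ for $|J|\le1$. Consequently $w_\emptyset=O(|\xi|^2)$, and $w_J=O(|\xi|)$ for $|J|=1$. Only the sets with $|J|=2$ contribute to $f_2$, which proves (2). ∎

### 4.1. The case of a non-simplicial corner

For a closed convex cone $T$ with nonempty interior, let $\mathcal P(T)$ be the convex cone generated by the products $\ell\ell'$ with $\ell,\ell'\in T^*$. It is closed, since evaluation at an interior point of $T$ cuts out a compact base. For a homogeneous pencil $C$, put
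$$\mathcal Q(C)=\{\langle\Lambda,C\otimes C\rangle\mid\Lambda\succeq0\}.$$
For any pencil $C$, let $C^{[k]}$ be the compression of $C\otimes I^{\otimes(k-1)}$ to the symmetric tensors.

**Lemma 4.2.** *Let $C$ be homogeneous and positive definite somewhere, and let $T=\{C\succeq0\}$. Then $\bigcap_k\mathcal Q(C^{[k]})\subset\mathcal P(T)$.*

*Proof.* Let $Q$ lie in the intersection. Taking partial traces gives $Q=\langle\Lambda_k,C\otimes C\rangle$ with $\Lambda_k$ $k$-extendible. The $\Lambda_k$ are bounded, and a limit point is $k$-extendible for every $k$. By Theorem 2.2, $Q$ is a sum of products $\operatorname{tr}(UC)\operatorname{tr}(U'C)$ with $U,U'\succeq0$. ∎

The next proposition is a symmetric and quantum counterpart of the entangleability theorem of [2]. Its proof uses Tsirelson's anticommuting matrices [18] and the CHSH inequality [5]. The reduction to polygons and their normalization follow [7, proof of Theorem 4.7].

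**Proposition 4.3.** *Let $T$ be a closed semialgebraic convex cone with nonempty interior such that $T^*$ is not simplicial. Then there are homogeneous pencils $L_1,L_2$ of equal size, PSD on $T$, with $\operatorname{tr}(L_1L_2)\notin\mathcal P(T)$.*

*Proof.* Call $T$ *classical* if no such pencils exist. After factoring out its lineality space, $T$ is the cone over a convex body $\Gamma\subset\mathbb R^d$. We show that $\Gamma$ is a simplex if $T$ is classical.

*Step 1: $\Gamma$ is a polytope.* Take real symmetric anticommuting matrices $\gamma_1,\dots,\gamma_d$ with $\gamma_i^2=I$. For $c\in\mathbb R^d$, let $p\in\Gamma$ be a point farthest from $c$, at distance $\rho$. The pencils $\rho I\pm\sum(x_i-c_i)\gamma_i$ are PSD on $\Gamma$, and their product is $(\rho^2-|x-c|^2)I$. Hence
$$\rho^2-|x-c|^2=\sum_i\ell_i\ell_i',$$
with affine functions $\ell_i,\ell_i'\ge0$ on $\Gamma$. We may assume $\ell_i(p)=0$ for all $i$. Since a sphere contains no line, $p$ is the only common zero of the $\ell_i$. So the normal cone at $p$ is full-dimensional.

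The points with a full-dimensional normal cone form a countable semialgebraic set, which is therefore finite. Taking $c=-\tau a$ with $\tau\to\infty$ shows that every linear function $a^\intercal x$ attains its maximum over $\Gamma$ on this finite set. Thus $\Gamma$ is a polytope.

*Step 2: reduction to polygons.* Facets of $T$ are classical. Indeed, let $T\cap\{g=0\}$ be a facet, with $g\in T^*$. A pencil that is PSD on it can be extended linearly, and made PSD on $T$ by adding a large multiple of $gI$.

For an extreme ray $\mathbb R_+r$, the cone $T+\mathbb Rr$ is classical as well. Pencils that are PSD on it vanish at $r$. So if $\operatorname{tr}(L_1L_2)=\sum\ell_i\ell_i'$ with nonzero $\ell_i,\ell_i'\in T^*$, differentiating along $r$ at an interior point gives $\ell_i(r)=\ell_i'(r)=0$.

By induction on $d$, all facets and all vertex figures of $\Gamma$ are simplices. For $d\ge3$ this forces $\Gamma$ to be a simplex.

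*Step 3: polygons.* Suppose that $d=2$ and $\Gamma$ has at least four vertices. Choose two disjoint edges. In suitable linear coordinates $(x_0,x,y)$, their endpoints span the rays $(1,\pm1,\pm1)$, and the edges lie in the planes $x=\pm x_0$. All other extreme rays satisfy $|x|<x_0$. Hence $c^2x^2+s^2y^2\le x_0^2$ on $T$, for small $s>0$ and $c=\sqrt{1-s^2}$.

Let $L(a,b)=\begin{bmatrix}x_0+a&b\\b&x_0-a\end{bmatrix}$. The pencils
$$L_1=L(cx,sy),\qquad L_2=L(cx\cos\theta+sy\sin\theta,\ cx\sin\theta-sy\cos\theta)$$
are PSD on $T$, and
$$\tfrac12\operatorname{tr}(L_1L_2)=x_0^2+(c^2x^2-s^2y^2)\cos\theta+2cs\,xy\sin\theta.$$
Consider the linear functional with value $1$ on $x_0^2$ and $y^2$, value $-1$ on $x^2$ and $xy$, and value $0$ on $x_0x$ and $x_0y$. It is nonnegative on every product of two of the forms $x_0\pm x$, $x_0\pm y$. These forms generate a cone containing $T^*$, so the functional is nonnegative on $\mathcal P(T)$. Its value on the form above is $1-\cos\theta-2cs\sin\theta$, which is negative for small $\theta>0$. ∎

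**Theorem 4.4.** *Suppose that the normal cone of $K$ at an extreme point $u$ is not simplicial. Then there are a quadratic polynomial $f$, whose only zero in $K$ is $u$, and descriptions $G^+,G^-$ such that $f\in\mathcal H_2(G^+)$ and $f\notin\mathcal H(G^-)$.*

*Proof.* Let $G$ be any description, and apply Proposition 4.3 to $T_u$. For small $\varepsilon>0$, the quadratic form
$$f=\operatorname{tr}(L_1L_2)+\varepsilon g_u^2$$
in $\xi=x-u$ lies outside the closed cone $\mathcal P(T_u)$. Its only zero in $K$ is $u$. We have $\operatorname{tr}(L_1L_2)=\omega^\intercal(L_1\otimes L_2)\omega$ with $\omega=\sum e_i\otimes e_i$. Hence $f\in\mathcal H_2(G^+)$ for $G^+=G\oplus L_1\oplus L_2$.

By Lemma 4.2, $f\notin\mathcal Q(C^{[k]})$ for some $k$. The pencil $G^-=G^{[k]}$ describes $K$, as one sees by evaluating it on the vectors $v^{\otimes k}$. Its null space at $u$ is $\operatorname{Sym}^kN$, and its block on that space is $C^{[k]}$. Lemma 4.1(2) shows that $f\notin\mathcal H(G^-)$. ∎

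Combining this with Theorem 3.3 settles the polyhedral case.

**Corollary 4.5.** *A polytope is intrinsic if and only if it is simple.*

**Remark 4.6.** The order of a certificate can depend on the pencil even when $K$ is intrinsic. In fact, $\mathcal H_2(G)$ is independent of $G$ if and only if $K$ is a simplex. Necessity follows by applying Lemma 4.2 and Proposition 4.3 to the cone over $K$ and the homogenized pencil. Sufficiency follows by expanding $G$ in barycentric coordinates.

**Example 4.7.** Theorem 3.3 does not extend to infinitely many minimizers. Let $\Gamma$ be a regular pentagon inscribed in the unit circle, and consider the simple polytope
$$K=\{(t,z)\mid1\le t\le2,\ z\in t\Gamma\}.$$
The polynomial $f=t^2-|z|^2$ is the determinant of a $2\times2$ pencil that is PSD on $K$. So $f$ lies in $\mathcal H_2$ once this block is appended to a description.

However, $f$ has no Handelman representation. Each product of facet functions in such a representation would vanish on all five lateral edges, and so would contain at least three lateral factors. Then $f$ would vanish to order three at the origin.

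### 4.2. The curved case

The *algebraic boundary* of $K$ is the Zariski closure of $\partial K$. Call an irreducible hypersurface *ternary* if its homogenized equation is a polynomial in at most three linear forms. These are the hyperplanes, and the cones and cylinders over plane curves.

We can always choose a description with corank one on a nonempty open subset $\Omega$ of $\partial K$. To do so, let $k$ be the least corank of some description on $\partial K$, attained at a point $\bar x$. Compress to a subspace of codimension $k-1$ that meets the null space at $\bar x$ in a line. The result is still singular on all of $\partial K$, so it describes $K$.

Fix such a description $G$ and a point $o\in\operatorname{int}K$. After shrinking, $\Omega$ is an analytic hypersurface carrying an analytic null vector $p(x)$. Up to scale,
$$\nu_x=p(x)^\intercal G(\cdot)\,p(x)$$
is the only supporting affine function at $x$. We scale $p$ so that $\nu_x(o)=1$.

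**Lemma 4.8.** *If no component of the algebraic boundary is ternary, then the map $x\mapsto\nu_x$ has rank at least two somewhere on $\Omega$.*

*Proof.* Suppose not. Shrink $\Omega$ so that the rank is constant and $\Omega$ lies in one component, with irreducible homogenized equation $h$. Rank zero would make this component a hyperplane. So $\nu_x=\nu(s)$ for a single local coordinate $s$, with $\nu'\ne0$.

If $\nu_x=\nu_{x'}$, then $G(x')p(x)=0$. Hence $p$ also depends only on $s$.

Homogenize $G$ and $\nu$ to linear maps on $\mathbb R^{n+1}$. The forms $\nu$ and $\nu'$ are independent, since $\nu(o)=1$ and $\nu'(o)=0$. The fiber over $s$ has dimension $n-2$ and lies in $\Pi(s)=\ker\nu(s)\cap\ker\nu'(s)$. It therefore generates an open cone in $\Pi(s)$. So $h$ and $G(\cdot)p(s)$ vanish on $\Pi(s)$, and
$$G(\xi)p=\nu(\xi)\,a+\nu'(\xi)\,b$$
for smooth vectors $a(s),b(s)$.

Differentiating in $s$ shows that $G(\xi)p=G(\xi)p'=0$ whenever $\nu,\nu',\nu''$ vanish at $\xi$. For such $\xi$,
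$$\nu'''(\xi)=2p'''^\intercal G(\xi)p+6p''^\intercal G(\xi)p'=0.$$
Thus $\nu'''\in\operatorname{span}(\nu,\nu',\nu'')$. On an interval where this span has constant dimension, it is therefore a fixed space $W$.

If $W$ annihilates $\xi$, then $\xi\in\Pi(s)$ for all $s$ in that interval. So $\partial_\xi h$ vanishes on an open part of $\Omega$. It is then a multiple of $h$ of smaller degree, and hence zero. Since $\dim W\le3$, the component is ternary, a contradiction. ∎

**Theorem 4.9.** *If no component of the algebraic boundary of $K$ is ternary, then $K$ is not intrinsic. This is witnessed by an objective with a unique minimizer.*

*Proof.* By Lemma 4.8, there is an analytic semialgebraic family $x(s)\in\Omega$, with $s$ in an open subset of $\mathbb R^2$, along which $\nu_s=\nu_{x(s)}$ is an immersion. Let $u(s)$ be the lexicographically smallest point of the face $K\cap\{\nu_s=0\}$. It is an extreme point of $K$, and $G(u(s))p(s)=0$.

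The map $u(s)$ is semialgebraic, so it is smooth near some parameter value, which we take to be $0$. Write $u,p,\nu$ for the values there. By Theorem 4.4, we may assume that $T_u^*$ is simplicial. Use (2.1) with $A(u)=I$.

*Step 1: the derivatives $\partial_1p,\partial_2p$ are independent modulo $N$.* Suppose that the derivative $\dot p$ along some nonzero direction lies in $N$. Then, for all real $\tau$,
$$(p+\tau\dot p)^\intercal G\,(p+\tau\dot p)=\nu+\tau\dot\nu+O(\tau^2)$$
belongs to $T_u^*$. The function $\nu$ spans an extreme ray of $T_u^*$, because it is the only supporting function at $x(0)$. Since $T_u^*$ is simplicial, $\dot\nu\in\mathbb R\nu$. As $\dot\nu(o)=0$, we get $\dot\nu=0$, contradicting the immersion property.

*Step 2: a second description.* Put $\xi_i=\partial_iu(0)$ and $b_i=B(\xi_i)p$. Since $C(u(s)-u)\succeq0$ for all small $s$, we have $C(\xi_i)=0$. Differentiating $G(u(s))p(s)=0$ shows that $-b_i$ is the component of $\partial_ip$ in $R$. By Step 1, there are $a_1,a_2\in R$ with $a_i^\intercal b_j=\delta_{ij}$.

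Let $G^-$ be the compression of $G\oplus G$ to the hyperplane orthogonal to the vector $(a_1,a_2)$. It describes $K$, because $G\oplus G$ has corank at least two on $\partial K$. Its null space at $u$ is $N\oplus N$. Its blocks are $C\oplus C$ and $\Pi(B\oplus B)$, where $\Pi$ is the orthogonal projection onto the hyperplane.

*Step 3: the objective.* For $\varepsilon>0$, let
$$f_\varepsilon=\det\begin{bmatrix}A&Bp\\p^\intercal B^\intercal&p^\intercal Cp\end{bmatrix}+\varepsilon g_u.$$
The determinant of a compression of $G$ lies in $\mathcal H(G)$. So $f_\varepsilon\in\mathcal H(G)$, and $u$ is its only zero in $K$. Its linear part is $\nu+\varepsilon g_u$, and its quadratic part takes the value $-|b_i|^2$ at $\xi_i$.

Suppose that $f_\varepsilon\in\mathcal H(G^-)$ for all $\varepsilon>0$. The matrices given by Lemma 4.1(1) stay bounded as $\varepsilon\to0$. A limit point $Z=\sum_jz_jz_j^\intercal$ satisfies
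$$\langle Z,C\oplus C\rangle=\nu,\qquad\sum_j\big|\Pi(B\oplus B)(\xi_i)z_j\big|^2\ge|b_i|^2\quad(i=1,2).$$
Evaluate the identity at $x(0)$, where $G$ has null space $\mathbb Rp$. This gives $z_j=(\alpha_{j1}p,\alpha_{j2}p)$, and then $\sum_j(\alpha_{j1}^2+\alpha_{j2}^2)=1$.

The inequality now forces each vector $(\alpha_{j1}b_i,\alpha_{j2}b_i)$ to be fixed by $\Pi$, that is, orthogonal to $(a_1,a_2)$. So all $\alpha_{ji}$ vanish, a contradiction. ∎

**Corollary 4.10.** *A spectrahedron with irreducible algebraic boundary is intrinsic if and only if $n\le2$.*

*Proof.* By Theorems 3.3, 3.8 and 4.9, it suffices to show that the boundary is not ternary when $n\ge3$. Otherwise its equation $h$ is invariant under translation along some $\xi\ne0$ in $\mathbb R^{n+1}$. The cone over $K$ contains no line. So the line in direction $\xi$ through any interior point meets the boundary of this cone, where $h$ vanishes. Then $h=0$, which is absurd. ∎

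**Example 4.11.** On the unit ball in $\mathbb R^3$, consider
$$f=(1-|x|^2)+(1-x_3),\qquad G=\begin{bmatrix}1+x_3&x_1&x_2\\x_1&1-x_3&0\\x_2&0&1-x_3\end{bmatrix}.$$
The unique minimizer is $(0,0,1)$, and $f^\star=0$. Lemma 4.1(1) would require a $2\times2$ matrix $Z$ with $\operatorname{tr}Z=3$ and $Z\succeq2I$. So no relaxation built from $G$ is exact. In contrast, the description $(I+\sum x_i\gamma_i)\oplus(I-\sum x_i\gamma_i)$, with $\gamma_i$ as in Proposition 4.3, is exact at order two.

### 4.3. Choosing the pencil

When $K$ is not intrinsic, one would like to know whether some description is exact for a given objective.

**Theorem 4.12.** *No algorithm solves the following problem. Given a rational polytope $K$ and a rational quadratic polynomial $f\geq0$ on $K$ with exactly one zero in $K$, decide whether $f\in\mathcal H(G)$ for some description $G$. The same holds with $\mathcal H_2(G)$ in place of $\mathcal H(G)$.*

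*Proof.* Take weights $w_{ijab}$ as in Theorem 2.4. Consider the vector space generated by symbols $r_{ia}$ and $r'_{jb}$, subject to the relations that $e=\sum_ar_{ia}$ is independent of $i$ and $e'=\sum_br'_{jb}$ is independent of $j$. Let $T$ be the pointed cone generated by these symbols. Let $K$ be the convex hull of the symbols and $0$.

Let $\mathcal Q$ be the union of the cones $\mathcal Q(L)$ over all homogeneous pencils $L$ that are PSD on $T$. Taking direct sums shows that $\mathcal Q$ is convex. By Lemma 4.1(2) at the vertex $0$, a quadratic form that lies in some $\mathcal H(G)$ lies in $\mathcal Q$. Conversely, $\mathcal Q(L)\subset\mathcal H_2(G\oplus L)$.

Interior points of $\mathcal Q$ are positive on $T\setminus\{0\}$, and such positivity is decidable by quantifier elimination. Either of the supposed algorithms would thus give a test on rational forms that accepts the interior of $\mathcal Q$ and rejects everything outside $\mathcal Q$.

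Let $\beta_Q$ be the symmetric bilinear form of $Q$, and put $\mathcal Q_1=\{Q\in\mathcal Q\mid Q(e+e')\le1\}$. We claim that
$$\sup_{Q\in\mathcal Q_1}\ 2\sum w_{ijab}\,\beta_Q(r_{ia},r'_{jb})\tag{4.1}$$
equals the supremum in Theorem 2.4.

For $Q\in\mathcal Q_1$, symmetrizing $\Lambda$ gives $\beta_Q(\xi,\eta)=\langle\Lambda,L(\xi)\otimes L(\eta)\rangle$. This is nonnegative on $T\times T$, so $2\beta_Q(e,e')\le1$. Write $L(r_{ia})=L(e)^{1/2}E_{ia}L(e)^{1/2}$ with $E_{ia}\succeq0$ and $\sum_aE_{ia}=I$, and do the same for $r'_{jb}$. Then the array $\beta_Q(r_{ia},r'_{jb})$ is $\beta_Q(e,e')$ times a quantum correlation. This proves one inequality.

Conversely, given a quantum correlation $\pi$, define Hermitian pencils by
$$L_1(r_{ia})=\operatorname{tr}_1\big(\rho(E_{ia}\otimes I)\big),\qquad L_2(r'_{jb})=F_{jb},\qquad L_1(r'_{jb})=L_2(r_{ia})=0,$$
where $\operatorname{tr}_1$ is the partial trace over the first factor. They are PSD on $T$. Passing to real matrices of twice the size shows that $Q=\operatorname{tr}(L_1L_2)$ lies in $\mathcal Q_1$. Moreover $2\beta_Q(r_{ia},r'_{jb})=\pi(a,b\mid i,j)$. This proves the claim.

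Finally, $0\le\beta_Q\le1$ on pairs of generators of $T$ whenever $Q\in\mathcal Q_1$. Also $\mathcal Q_1$ contains the full-dimensional rational polytope $\{Q\in\mathcal P(T)\mid Q(e+e')\le1\}$. So we can compute a ball containing the convex set $\mathcal Q_1$ and a ball inside it. Running the test on a sufficiently fine rational grid would then compute (4.1) to within $1/8$. By Theorem 2.4, this would decide the halting problem. ∎

For pencils $L$ of a fixed size, the existence of $L$ and $\Lambda$ is decidable by quantifier elimination. Hence, for the problems in this proof, the size of a smallest exact description has no computable bound.

## 5. Conclusions

For objectives with finitely many minimizers, the exactness of the Kronecker-power hierarchy depends only on the objective and the feasible set when that set is planar or a simple polytope. At a non-simplicial corner, or on an irreducible boundary in dimension at least three, one pencil may give an exact relaxation while another never does. Whether a pencil of the first kind exists is undecidable.

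The classification is not complete for all spectrahedra. The remaining ones are non-polyhedral, have dimension at least three, have a ternary boundary component, and have simplicial normal cones at all extreme points. The intersection of two circular cylinders is a first test case. It would also be of interest to bound the order needed to pass between two pencils of a planar set, and to decide whether Theorem 3.8 holds for objectives that are minimized along a boundary arc.
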